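\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\LD}{L_{\mathcal{D}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Oracle}{\operatorname{ProxOracle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Optimal Rates for Differentially Private\\ Stochastic Convex Optimization with Heavy-Tailed Data}
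\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Kamath, Liu, and Zhang~\cite{KLZ22}, which bounds the excess risk of private stochastic convex optimization when gradients have bounded $k$-th moments. The proof gives the optimal rates under concentrated differential privacy, for convex and for strongly convex losses, with no logarithmic factors and in polynomial time. It rests on one observation. The Lipschitz extension of a convex loss keeps every tangent plane of small slope, so the error of regularized empirical minimization is controlled by the sample gradients at a single point that does not depend on the sample. No uniform convergence, generalization theorem, or robust mean estimator is needed.
\end{abstract}

\section{Introduction}

In stochastic convex optimization (SCO), one receives i.i.d.\ samples $x_1,\dots,x_n\sim\cD$ and looks for a point $w$ in a convex set $\cW\subseteq\R^d$ with small \emph{population risk} $\LD(w)=\E_{x\sim\cD}[\ell(w,x)]$. The \emph{excess risk} of $w$ is $\LD(w)-\LD(w^*)$, where $w^*$ minimizes $\LD$ over $\cW$. For Lipschitz losses, the best excess risk attainable under differential privacy (DP)~\cite{DMNS06} is known~\cite{BFTT19,FKT20}.

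A Lipschitz bound limits the influence of each sample, but it already fails for least squares with unbounded data. Wang, Xiao, Devadas, and Xu~\cite{WXDX20} replaced it by a second moment bound on the gradients. Kamath, Liu, and Zhang~\cite{KLZ22} improved their rates and treated moments of every order $k\ge2$. Later work sharpened the rates under related assumptions~\cite{LR23,ALT24,ZWL25,Low26}. These analyses have to control gradients or losses at points chosen using the same data, and much of their length goes into doing so. We show that this step can be avoided.

\subsection{Results}

\begin{theorem}[Informal, see Theorems~\ref{thm:convex} and~\ref{thm:strong} and Corollary~\ref{cor:klz}]\label{thm:main}
Let $\ell$ be convex and smooth on a domain of diameter $M$. Suppose that at each $w\in\cW$ the gradient $\nabla\ell(w,x)$ has bounded mean, and each of its coordinates has bounded $k$-th central moment. Then a polynomial-time $\eps^2$-concentrated DP algorithm achieves expected excess risk
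\[
O\Bigg(M\Bigg(\sqrt{\frac dn}+\sqrt d\,\bigg(\frac{\sqrt d}{\eps n}\bigg)^{\frac{k-1}{k}}\Bigg)\Bigg).
\]
If $\ell$ is also $\lambda$-strongly convex, such an algorithm achieves
\[
O\Bigg(\frac1\lambda\Bigg(\frac dn+d\,\bigg(\frac{\sqrt d}{\eps n}\bigg)^{\frac{2k-2}{k}}\Bigg)\Bigg).
\]
\end{theorem}

This contains the main theorem of~\cite[Theorem 1.1]{KLZ22}, for every $\eps>0$ and $k\ge2$. That theorem, which suppresses $M$ and $\lambda$, gives the same strongly convex rate up to logarithms. Its convex rate is the larger quantity
\begin{equation}\label{eq:klz}
\tilde O\Bigg(\min\Bigg\{\frac d{\sqrt n}+\frac{d^2}{\eps n}\Big(\frac{\eps n}{d^{3/2}}\Big)^{\frac1k},\ \min_{1/2\le q\le2}\bigg(\frac{d^{\frac{3-q}2}}{\sqrt n}+\frac{d^{\frac{1+q}2}}{\sqrt{\eps n}}\bigg)\Bigg\}\Bigg).
\end{equation}
Both rates in Theorem~\ref{thm:main} coincide with the lower bounds in~\cite[Theorem 1.2]{KLZ22}, which we neither use nor reprove.

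Our contribution is the proof, so we compare it with the earlier ones. The argument of~\cite{KLZ22} needs two robust mean estimators, a covering of $\cW$, and two analyses of gradient descent with biased gradients. Zhao et al.~\cite{ZWL25} refine the covering approach under a moment bound in every direction.

Asi, Liu, and Tian~\cite{ALT24} obtain the optimal convex rate from a moment bound on $\sup_w\|\nabla\ell(w,x)\|$. For $L$-smooth losses this supremum exceeds the gradient norm at any fixed point by at most $LM$, so the rate in Theorem~\ref{thm:main} is not new when $LM=O(\sqrt d)$. Their main proof combines an analysis of clipped gradient descent, a generalization bound, geometric aggregation, and localization. Their Section 4 gives the shortest earlier route we know: discard the samples with large Lipschitz constant, and call an optimal algorithm for Lipschitz losses. That route relies on the Lipschitz theorem. Its localization proof in~\cite{FKT20} also needs a risk bound for a stable learner, and a further reduction for strongly convex losses. Of all these ingredients our accuracy proof keeps only localization, which is one telescoping sum. The Lipschitz rate follows from it by letting $k\to\infty$, and $LM$ does not enter the error.

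The closest algorithm is that of Lowy~\cite{Low26} for pure DP. Inside the framework of~\cite{ALT24}, it minimizes Lipschitz extensions of the losses and perturbs the output. It bounds the bias of the extension through function values, which costs a factor of the diameter, and it removes that factor by an inner recursion on shrinking domains. We show that one output perturbation on the original domain is already accurate enough. The inner recursion, the aggregation, and the generalization bound all disappear.

\subsection{Techniques}

We privately estimate a \emph{proximal point} $p$, the minimizer of $\LD(w)+\frac\lambda2\|w-c\|^2$. To do so, we replace each loss by its $\tau$-Lipschitz extension, compute the regularized empirical minimizer $\hat w$, and add Gaussian noise. Let $g_i=\nabla\ell(p,x_i)$. If $\|g_i\|\le\tau$, the tangent plane of the $i$-th loss at $p$ still supports its extension. On $m$ samples this gives
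\begin{equation}\label{eq:key}
\lambda\|\hat w-p\|\ \le\ \bigg\|\frac1m\sum_{i=1}^m g_i-\nabla\LD(p)\bigg\|+\frac2m\sum_{i=1}^m\|g_i\|\,\mathbf 1\{\|g_i\|>\tau\}.
\end{equation}
Since $p$ does not depend on the sample, the $g_i$ are i.i.d. The whole statistical analysis is thus a computation of means and variances. For a strongly convex loss, $w^*$ is itself such a point $p$, once the quadratic part of the loss is viewed as the regularizer. For a convex loss, we repeat the step with growing $\lambda$.

The components have known sources. Output perturbation is from~\cite{CMS11}. Convex Lipschitz extensions appear in private optimization in~\cite{BST14}. Their use for heavy tails, and the joint program by which we compute $\hat w$, are from~\cite{Low26}. Balancing truncation bias against noise is as in~\cite{BD14}. The outer loop is the localization of~\cite{FKT20,ALT24}, analyzed by the inexact proximal point inequality of~\cite[Theorem 3.1]{DDXZ21}. Bounding the error of an empirical minimizer by the gradient at the population minimizer is classical; see, e.g.,~\cite{HS16}. To our knowledge, the new step is~\eqref{eq:key}, which says that this classical bound survives the Lipschitz extension.

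\section{Preliminaries}

\subsection{Privacy Preliminaries}

Two datasets are \emph{neighbors} if they differ in one entry. All norms are Euclidean.

\begin{definition}[\cite{BS16}]
An algorithm $\mathcal A$ is \emph{$\rho$-concentrated DP} ($\rho$-CDP) if $D_\beta(\mathcal A(S)\,\|\,\mathcal A(S'))\le\rho\beta$ for all neighbors $S,S'$ and all $\beta>1$, where $D_\beta$ is the R\'enyi divergence.
\end{definition}

\begin{lemma}[\cite{BS16}]\label{lem:gauss}
Post-processing preserves $\rho$-CDP. If $\|u(S)-u(S')\|\le b$ for all neighbors, then releasing $u(S)+\mathcal N(0,\frac{b^2}{2\rho}I_d)$ is $\rho$-CDP.
\end{lemma}

\subsection{Optimization Preliminaries}

A function $H$ is \emph{$\lambda$-strongly convex} if $H-\frac\lambda2\|\cdot\|^2$ is convex. If $\hat w$ minimizes such a function over $\cW$, we have the standard inequality
\begin{equation}\label{eq:growth}
H(w)\ge H(\hat w)+\tfrac\lambda2\|w-\hat w\|^2\qquad\text{for all }w\in\cW.
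\end{equation}
A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz.\footnote{In~\cite{KLZ22} smoothness is defined by the quadratic upper bound. For convex functions the two definitions agree, with gradients taken within the affine hull of $\cW$.} The projection $\mathrm{Proj}_\cW$ does not increase the distance to any point of $\cW$.

\subsection{Problem Setup}

\begin{assumption}\label{ass}
The risk $\LD$ is finite, and for some $k\ge2$ and $G>0$:
\begin{enumerate}
\item $\cW$ is compact and convex, with diameter $M>0$.
\item For every $x$, the loss $\ell(\cdot,x)$ is convex and differentiable on $\cW$.
\item For every fixed $w\in\cW$, $\E\|\nabla\ell(w,x)\|^k\le G^k$.
\end{enumerate}
\end{assumption}

Then $\nabla\LD(w)=\E\nabla\ell(w,x)$, and $\LD$ is $G$-Lipschitz. We use smoothness only to bound the running time, in which a gradient evaluation or a projection counts as one operation.

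Assumption~\ref{ass} is weaker than~\cite[Assumption 2.12]{KLZ22}. There, $\|\nabla\LD(w)\|\le R=O(1)$, and each coordinate of $Y=\nabla\ell(w,x)-\nabla\LD(w)$ satisfies $\E|Y_j|^k\le1$. By Jensen's inequality, $\E\|Y\|^k\le d^{k/2-1}\sum_j\E|Y_j|^k\le d^{k/2}$. Hence item 3 holds with
\begin{equation}\label{eq:G}
G=R+\sqrt d.
\end{equation}

For $c\in\cW$, $\lambda>0$, and a sample size $m$, define
\[
\prox_\lambda(c)=\arg\min_{w\in\cW}\Big\{\LD(w)+\tfrac\lambda2\|w-c\|^2\Big\},
\qquad
\alpha_m=\frac G{\sqrt m}+G\bigg(\frac{\sqrt d}{m\sqrt\rho}\bigg)^{\frac{k-1}k}.
\]
Note that $\alpha_{m/2}\le2\alpha_m$. We take $n\ge4$ to be a power of two, discarding at most half of the data. We also assume $\rho\le d$. Indeed, lowering a larger $\rho$ to $d$ strengthens privacy and leaves $\alpha_n\le2G/\sqrt n$. Each convention at most doubles $\alpha_n$.

\section{A Proximal Framework for Stochastic Convex Optimization}

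Algorithm~\ref{alg:frame} reduces SCO to estimating proximal points. Each round uses half as many samples as the previous one and eight times the regularization, so the errors decay geometrically.

\begin{algorithm}[H]
\caption{Proximal framework}\label{alg:frame}
\begin{algorithmic}[1]
\State {\bfseries Input:} $n=2^T$ samples, $w_0\in\cW$, $\lambda>0$
\For{$t=1,\dots,T$}
\State Let $S_t$ be the next $n/2^t$ unused samples
\State $w_t=\Oracle(S_t,w_{t-1},8^t\lambda)$
\EndFor
\State {\bfseries Output:} $w_T$
\end{algorithmic}
\end{algorithm}

The following guarantee is proved in Appendix~\ref{app:frame}.

\begin{theorem}\label{thm:frame}
Under Assumption~\ref{ass}, suppose that $\Oracle$ takes values in $\cW$ and that, for all $m\ge1$, $c\in\cW$, and $\lambda>0$,
\begin{equation}\label{eq:oracle}
\E\big\|\Oracle(S,c,\lambda)-\prox_\lambda(c)\big\|^2\le(6\alpha_m/\lambda)^2\qquad\text{when }S\sim\cD^m.
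\end{equation}
Then the output of Algorithm~\ref{alg:frame} satisfies
\[
\E\LD(w_T)-\LD(w^*)\le4\lambda\|w_0-w^*\|^2+150\,\alpha_n^2/\lambda.
\]
\end{theorem}

\section{Proximal Point Oracle}

For $\tau>0$, the \emph{Lipschitz extension} of the loss is
\[
\ell_\tau(w,x)=\min_{v\in\cW}\big\{\ell(v,x)+\tau\|w-v\|\big\}.
\]
The next lemma is all that the privacy and accuracy analysis uses about it. Its proof is in Appendix~\ref{app:ext}.

\begin{lemma}\label{lem:ext}
The function $\ell_\tau(\cdot,x)$ is convex and $\tau$-Lipschitz. For all $p,w\in\cW$, with $g=\nabla\ell(p,x)$,
\begin{equation}\label{eq:tangent}
\ell_\tau(w,x)-\ell_\tau(p,x)\ \ge\ \ip g{w-p}-2\|g\|\,\mathbf 1\{\|g\|>\tau\}\,\|w-p\|.
\end{equation}
\end{lemma}

\begin{algorithm}[H]
\caption{$\Oracle(S,c,\lambda)$}\label{alg:oracle}
\begin{algorithmic}[1]
\State {\bfseries Input:} $S=(x_1,\dots,x_m)$, $c\in\cW$, $\lambda>0$
\State Set $\theta=\sqrt d/(m\sqrt\rho)$, \ $\tau=G\theta^{-1/k}$, \ $s=\tau/(\lambda m)$
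\State Let $\hat w$ denote the minimizer over $\cW$ of $H(w)=\frac1m\sum_{i}\ell_\tau(w,x_i)+\frac\lambda2\|w-c\|^2$
\State Deterministically compute a point $u$ with $\|u-\hat w\|\le s$
\State {\bfseries Output:} $\mathrm{Proj}_\cW(u+N)$, where $N\sim\mathcal N(0,\frac{8s^2}\rho I_d)$
\end{algorithmic}
\end{algorithm}

We prove the guarantees of the oracle in Appendix~\ref{app:oracle} and bound its cost in Appendix~\ref{app:time}.

\begin{theorem}\label{thm:oracle}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:oracle} is $\rho$-CDP and satisfies~\eqref{eq:oracle}.
\end{theorem}

\begin{lemma}\label{lem:time}
If every $\ell(\cdot,x)$ is $L$-smooth, the guarantees of Theorem~\ref{thm:oracle} can be achieved in time polynomial in $m$, $d$, $1/\rho$, and $(L+\lambda)M/G$, on every dataset.
\end{lemma}

\section{Algorithms for SCO with Heavy-Tailed Data}

Both of our algorithms call Algorithm~\ref{alg:oracle} on disjoint batches, and this makes them $\rho$-CDP. To see it, change one sample. The calls before its batch are unaffected. Given their outputs, the call on its batch is $\rho$-CDP. All later calls are post-processing.

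Every regularization parameter used below is at most $12n^3G\sqrt{d/\rho}/M$. By Lemma~\ref{lem:time}, for $L$-smooth losses both algorithms therefore run in time polynomial in $n$, $d$, $1/\rho$, and $LM/G$.

\subsection{Convex Setting}

\begin{theorem}[Convex]\label{thm:convex}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:frame} with any $w_0\in\cW$ and $\lambda=6\alpha_n/M$ is $\rho$-CDP and has expected excess risk at most $49M\alpha_n$.
\end{theorem}

\begin{proof}
Apply Theorems~\ref{thm:frame} and~\ref{thm:oracle} with $\|w_0-w^*\|\le M$.
\end{proof}

\subsection{Strongly Convex Setting}

\begin{theorem}[Strongly convex]\label{thm:strong}
Under Assumption~\ref{ass}, suppose that every $\ell(\cdot,x)$ is $\lambda$-strongly convex. Then there is a $\rho$-CDP algorithm with expected excess risk $O(\alpha_n^2/\lambda)$, where the constant is absolute.
\end{theorem}

\begin{proof}
Strong convexity gives $\lambda\|w-v\|\le\|\nabla\LD(w)-\nabla\LD(v)\|\le2G$ on $\cW$, so $\lambda M\le2G$. Fix $c\in\cW$. The loss $\ell(w,x)-\frac\lambda2\|w-c\|^2$ satisfies Assumption~\ref{ass} with $3G$ in place of $G$, and it is $L$-smooth if $\ell$ is. Its proximal point with parameters $c,\lambda$ is exactly $w^*$. So one call of Algorithm~\ref{alg:oracle} for this loss, on half of the data, returns $w_0$ with
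\[
\E\|w_0-w^*\|^2\le(18\alpha_{n/2}/\lambda)^2.
\]
Run Algorithm~\ref{alg:frame} for the original loss on the other half, with this $w_0$ and $\lambda$. By Theorem~\ref{thm:frame}, the expected excess risk is at most $(4\cdot18^2+150)\alpha_{n/2}^2/\lambda$.
\end{proof}

\subsection{Coordinate-Wise Moments}

Substituting~\eqref{eq:G} gives the theorem we set out to prove. The arithmetic is in Appendix~\ref{app:klz}.

\begin{corollary}\label{cor:klz}
Under~\cite[Assumption 2.12]{KLZ22}, the algorithms above with $\rho=\eps^2$ satisfy the bounds of Theorem~\ref{thm:main} and all bounds of~\cite[Theorem 1.1]{KLZ22}.
\end{corollary}

\begin{remark}[Other parameters]
The formal strongly convex bound~\cite[Theorem 5.7]{KLZ22} has the prefactor $(M+1)^2(\lambda+L)^2/(\lambda^2L)\ge4/\lambda$, so Theorem~\ref{thm:strong} implies it. The formal convex bounds~\cite[Theorems 5.2 and 5.5]{KLZ22} contain the factors $M^{1-1/k}$ and $\sqrt M$, and Theorem~\ref{thm:convex} implies them for $M=O(1)$. They cannot hold for unbounded $M$. For $a\ge1$, the loss $a\ell(w/a,x)$ on $a\cW$ satisfies the same assumptions, with diameter and excess risk multiplied by $a$. Letting $a\to\infty$ would erase every term sublinear in $M$, and with them the cost of privacy.
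\end{remark}

\begin{remark}[A faster variant]
When $LM=O(G)$ and $n\sqrt\rho\ge\sqrt d$, the discarding step of Appendix~\ref{app:time} can replace the extension. After that step the losses are $(\tau+2LM)$-Lipschitz and satisfy~\eqref{eq:tangent}. With $s=(\tau+2LM)/(\lambda m)$, all proofs hold with $\alpha_m$ increased by $2LM\sqrt d/(m\sqrt\rho)$, which changes $\alpha_n$ by a constant factor. Now $H$ is smooth and strongly convex, so projected gradient descent finds $u$ in $\tilde O(1+L/\lambda)$ steps~\cite[Theorem 3.10]{Bub15}. The total number of gradient evaluations is $\tilde O(n^{3/2})$ for convex losses. For strongly convex losses it is $\tilde O(nL/\lambda)$, as in~\cite{KLZ22}.
\end{remark}

\begin{remark}[Pure DP]
Noise with density proportional to $\exp(-\eps\|z\|/(4s))$ makes Algorithm~\ref{alg:oracle} $\eps$-DP, and its root mean square norm is $4s\sqrt{d(d+1)}/\eps$. Taking $\eps\le d$ and $\theta=d/(m\eps)$, the same proof gives expected excess risk $O\big(GM(n^{-1/2}+(d/(\eps n))^{(k-1)/k})\big)$. This is an in-expectation counterpart of the high-probability bound in~\cite{Low26}.
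\end{remark}

\appendix

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:frame}}\label{app:frame}

Let $p_0=w^*$ and $p_t=\prox_{8^t\lambda}(w_{t-1})$ for $t\ge1$. The batch $S_t$ is independent of $w_{t-1}$, and $\alpha_{n/2^t}\le2^t\alpha_n$. So~\eqref{eq:oracle} gives
\[
\E\|w_t-p_t\|^2\le36\cdot16^{-t}\alpha_n^2/\lambda^2\qquad(1\le t\le T).
\]
The point $p_{t-1}$ is a candidate in the minimization that defines $p_t$. Hence
\[
\LD(p_t)\le\LD(p_{t-1})+\frac{8^t\lambda}2\|p_{t-1}-w_{t-1}\|^2.
\]
Summing over $t$ and taking expectations,
\[
\E\LD(p_T)-\LD(w^*)\le4\lambda\|w_0-w^*\|^2+\frac{144\alpha_n^2}\lambda\sum_{t=1}^{T-1}2^{-t}.
\]
Since $\LD$ is $G$-Lipschitz, $\E[\LD(w_T)-\LD(p_T)]\le6G\alpha_n/(n^2\lambda)\le6\alpha_n^2/\lambda$. Adding the last two bounds proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:ext}}\label{app:ext}

The function $\ell_\tau(\cdot,x)$ is convex as a partial minimum of a jointly convex function. It is $\tau$-Lipschitz as a minimum of $\tau$-Lipschitz functions. If $\|g\|\le\tau$, then for every $v\in\cW$,
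\[
\ell(v,x)+\tau\|w-v\|\ \ge\ \ell(p,x)+\ip g{v-p}+\ip g{w-v}\ \ge\ \ell_\tau(p,x)+\ip g{w-p}.
\]
Minimizing over $v$ gives~\eqref{eq:tangent}. If $\|g\|>\tau$, the left side of~\eqref{eq:tangent} is at least $-\tau\|w-p\|$, and the right side is at most $-\|g\|\|w-p\|$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

\emph{Privacy.} Let $H',\hat w',u'$ correspond to a neighboring dataset. The difference $H-H'$ is $(2\tau/m)$-Lipschitz. Adding~\eqref{eq:growth} for $H$ and for $H'$,
\[
\lambda\|\hat w-\hat w'\|^2\le(H-H')(\hat w')-(H-H')(\hat w)\le\frac{2\tau}m\|\hat w-\hat w'\|.
\]
Thus $\|\hat w-\hat w'\|\le2s$ and $\|u-u'\|\le4s$. By Lemma~\ref{lem:gauss}, the algorithm is $\rho$-CDP.

\medskip\noindent
\emph{Accuracy.} Let $p=\prox_\lambda(c)$, $\mu=\nabla\LD(p)$, and $\Delta=\hat w-p$. Let $\bar g$ and $\bar b$ be the averages of
\[
g_i=\nabla\ell(p,x_i)\qquad\text{and}\qquad b_i=2\|g_i\|\,\mathbf 1\{\|g_i\|>\tau\}.
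\]
The optimality of $p$ gives $\ip{\mu+\lambda(p-c)}\Delta\ge0$. Using~\eqref{eq:growth}, then~\eqref{eq:tangent}, and then this inequality,
\begin{align*}
-\tfrac\lambda2\|\Delta\|^2\ \ge\ H(\hat w)-H(p)
&\ \ge\ \ip{\bar g+\lambda(p-c)}\Delta-\bar b\|\Delta\|+\tfrac\lambda2\|\Delta\|^2\\
&\ \ge\ \ip{\bar g-\mu}\Delta-\bar b\|\Delta\|+\tfrac\lambda2\|\Delta\|^2.
\end{align*}
Therefore $\lambda\|\Delta\|\le\|\bar g-\mu\|+\bar b$, which is~\eqref{eq:key}. It follows that the output $w$ satisfies
\[
\lambda\|w-p\|\le\|\bar g-\mu\|+\bar b+\lambda s+\lambda\|N\|.
\]
We bound the root mean square of each term.
\begin{itemize}
\item The $g_i$ are i.i.d.\ with mean $\mu$ and $\E\|g_i\|^2\le G^2$. So the first term contributes at most $G/\sqrt m$.
\item The average $\bar b$ has mean at most $2G^k/\tau^{k-1}=2\tau\theta$ and standard deviation at most $2G/\sqrt m$.
\item Since $\rho\le d$, we have $\lambda s=\tau/m\le\tau\theta$.
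\item The noise contributes $\lambda s\sqrt{8d/\rho}=\sqrt8\,\tau\theta$.
\end{itemize}
As $\tau\theta=G\theta^{(k-1)/k}$, Minkowski's inequality gives
\[
\lambda\big(\E\|w-p\|^2\big)^{1/2}\le\frac{3G}{\sqrt m}+(3+\sqrt8)\,G\theta^{\frac{k-1}k}\le6\alpha_m.
\]
This is~\eqref{eq:oracle}. \qed

\subsection{Proof of Lemma~\ref{lem:time}}\label{app:time}

We first discard very steep losses, as in~\cite[Section 4]{ALT24}. If $\|\nabla\ell(c,x_i)\|>\tau+LM$, then every gradient of $\ell(\cdot,x_i)$ has norm above $\tau$. For such a sample, the zero function satisfies all conclusions of Lemma~\ref{lem:ext} in place of $\ell_\tau(\cdot,x_i)$, with $g$ still the original gradient. So we may replace this loss by zero in $H$ without affecting the proof of Theorem~\ref{thm:oracle}. All remaining gradients have norm at most $\tau+2LM$.

Following~\cite{Low26}, consider the convex function on $\cW^{m+1}$ given by
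\[
\Phi(w,v_1,\dots,v_m)=\frac1m\sum_{i=1}^m\big(\ell(v_i,x_i)+\tau\|w-v_i\|\big)+\frac\lambda2\|w-c\|^2.
\]
Its minimum over $v_1,\dots,v_m$ is $H(w)$. By~\eqref{eq:growth}, we can take $u$ to be the $w$-component of any point that minimizes $\Phi$ to within $\gamma=\lambda s^2/2$.

The domain has diameter $D=M\sqrt{m+1}$, and $\Phi$ has explicit subgradients of norm at most $K=3\tau+(2L+\lambda)M$. The projected subgradient method deterministically reaches accuracy $\gamma$ in $\lceil(KD/\gamma)^2\rceil$ steps~\cite[Theorem 3.2]{Bub15}. Each step uses at most $m$ gradients and $m+1$ projections. Finally,
\[
\frac{KD}\gamma=2m^2\sqrt{m+1}\cdot\frac{\lambda M}\tau\cdot\Big(3+\frac{(2L+\lambda)M}\tau\Big)
\qquad\text{and}\qquad
\tau\ge G\sqrt{\rho/d},
\]
so the number of steps is polynomial in the stated parameters. \qed

\subsection{Proof of Corollary~\ref{cor:klz}}\label{app:klz}

Let $z=\sqrt d/(\eps n)$. By~\eqref{eq:G}, $\alpha_n=O(\sqrt{d/n}+\sqrt d\,z^{(k-1)/k})$. Theorems~\ref{thm:convex} and~\ref{thm:strong} therefore give Theorem~\ref{thm:main}, and with it the strongly convex bound of~\cite{KLZ22}. It remains to compare with the two entries of~\eqref{eq:klz}.

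The first entry equals $d/\sqrt n+\sqrt d\,(dz)^{(k-1)/k}$, which is $\Omega(\alpha_n)$. For every $q\in[1/2,2]$, the second entry is at least $\sqrt{d/n}+\sqrt d\,z^{1/2}$. If $z\le1$, this is $\Omega(\alpha_n)$ because $(k-1)/k\ge1/2$. If $z>1$, it exceeds $1$, while every point of $\cW$ has excess risk at most $RM$. In all cases the expected excess risk is at most $O(M)$ times the minimum in~\eqref{eq:klz}. \qed

\end{document}
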